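# Least Trimmed Squares: A Short Proof of the Deletion Formula

Claude

*Autonomous unpublished manuscript*

**Abstract:** For bounded nonrandom carriers and independent, identically distributed disturbances with a symmetric, strictly unimodal density that is continuous near the trimming point, we give a short proof that deleting one observation changes the least trimmed squares estimate by $O_p(1/n)$. We then derive Víšek's asymptotic representation of this change. The representation needs a correction: we show that its printed form is false, and we prove the corrected form under weaker assumptions than the original ones.

**MSC 2000:** 62J05, 62F35

**Key words:** Least trimmed squares, deletion of an observation, asymptotic representation.

## Introduction and notation

Consider the linear regression model
$$Y_i=x_i'\beta^0+e_i,\qquad i=1,\dots,n,$$
with $x_i,\beta^0\in R^p$. Put $r_i(\beta)=Y_i-x_i'\beta$, and let $\rho_j(\beta)$ be the $j$-th smallest of the numbers $|r_i(\beta)|$. Fix $\alpha\in(0,1)$ and write
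$$\gamma=1-\alpha,\qquad h=\lfloor\gamma n\rfloor,\qquad I_i(\beta)=I\{|r_i(\beta)|\le\rho_h(\beta)\},\qquad s_i=\operatorname{sign}(e_i).$$

**Definition 1.** Let $K$ be a compact set with $\beta^0$ in its interior. The least trimmed squares (LTS) estimator $\hat\beta$ of Rousseeuw [5] is any measurable minimizer over $K$ of
$$L(\beta)=\sum_{j=1}^h\rho_j^2(\beta)=\min_{|H|=h}\ \sum_{i\in H}r_i^2(\beta).$$
The estimator $\tilde\beta$ is defined in the same way, with the same $h$, from the data without observation $\ell$. The index $\ell$ is nonrandom and may depend on $n$.

**Assumptions $\mathcal A$.** The $x_i$ are nonrandom, $U=\sup_i\|x_i\|<\infty$, and $Q_n=n^{-1}\sum_i x_ix_i'$ converges to a regular matrix $Q$. The $e_i$ are independent with distribution function $F$ and symmetric density $f$. The density is strictly decreasing on $(0,\infty)$ and continuous near the point $u$ defined by $P(|e_1|\le u)=\gamma$.

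**Remark 1.** These assumptions are implied by those of Víšek [8]. His conditions on moments, on derivatives of $f$ and on the empirical distribution of the carriers are not needed. The value $\alpha=0$ is void in [8] too, since then $u=\infty$ and $h$ exceeds the size of the reduced sample.

Put
$$\lambda=1-\alpha-u\big(f(u)+f(-u)\big)=2\int_0^u\big(f(z)-f(u)\big)\,dz>0,$$
$$\hat v=n(\hat\beta-\tilde\beta),\qquad \psi_\ell=r_\ell(\hat\beta)\,x_\ell\,I_\ell(\hat\beta).$$
The main theorem of [8] (Theorem 3 there) states that
$$\hat v=Q_n^{-1}[\lambda+R_n^*]^{-1}\psi_\ell+o_p(1)\quad\text{provided that}\quad[\lambda+R_n^*]^{-1}=O_p(1).\tag{1}$$
Here $R_n^*$ is a centred sum over the observations that cross the trimming boundary.

This sum is a vector, so (1) as printed has no meaning for $p>1$. For $p=1$ it is false, by Example A.2 below. We prove, with no invertibility hypothesis, that
$$\lambda Q_n\hat v+R_n^*=\psi_\ell+o_p(1),$$
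where $R_n^*$ also counts the observation that replaces the deleted one. Formula (1) follows when the vector $R_n^*$ in the bracket is replaced by a matrix that sends $Q_n\hat v$ to $R_n^*$. Remark 2 lists all the corrections.

No result of [8], or of the series [9] on which it rests, is used. Beyond elementary probability we need only the symmetrization and contraction inequalities recalled in the Appendix. The main step adapts a stability argument from online learning [2, 6], which is discussed in the Conclusions.

## Sensitivity analysis of the least trimmed squares

By translation we may take $\beta^0=0$. Put $B_M=\{\beta:\|\beta\|\le M/\sqrt n\}$. "With high probability" means with probability tending to one.

Each $|r_i|$ is $U$-Lipschitz in $\beta$, and hence so is each $\rho_j$. If the deleted observation was retained, the one of rank $h+1$ takes its place. Therefore $\tilde\beta$ minimizes $L+D$, where
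$$D=\rho_{h+1}^2-\min\{\rho_{h+1},|r_\ell|\}^2\ge0.\tag{2}$$

**Assertion 1.** *Let Assumptions $\mathcal A$ hold, and let $j\in\{h,h+1\}$ and $M<\infty$. Then*
$$\sup_{B_M}|\rho_j-u|=O_p(n^{-1/2}),\qquad P\big(|\rho_j(0)-u|>n^{-1/4}\big)=o(1/n).$$
*Moreover, there is $\delta_n=O_p(n^{-1/2})$ such that*
$$I_i(\beta)=I\{|e_i|\le u\}\quad\text{whenever }\beta\in B_M\text{ and }\big||e_i|-u\big|>\delta_n.\tag{3}$$

**Proof.** Apply Hoeffding's inequality to the counts $\#\{i:|e_i|\le u\pm\delta\}$. Since $f(u)>0$, there is $c>0$ such that
$$P(|\rho_j(0)-u|>\delta)\le2e^{-cn\delta^2}$$
for large $n$ and $n^{-1/2}\le\delta\le n^{-1/4}$. The rest follows from the Lipschitz property, with $\delta_n=|\rho_h(0)-u|+2UM/\sqrt n$. ∎

**Assertion 2.** *Under Assumptions $\mathcal A$, both $\hat\beta$ and $\tilde\beta$ are $O_p(n^{-1/2})$.*

**Proof.** Put $\phi(z)=\min\{z^2-u^2,0\}$. For every $\beta$,
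$$L(\beta)-hu^2=\min_{|H|=h}\sum_{i\in H}\big(r_i^2(\beta)-u^2\big)\ge\sum_{i=1}^n\phi(r_i(\beta)).$$
At $\beta=0$ the two sides differ by at most
$$\big|h-\#\{i:|e_i|\le u\}\big|\cdot\big|\rho_h^2(0)-u^2\big|=O_p(1).$$
By (2), both estimators satisfy $L\le L(0)+\rho_{h+1}^2(0)$. Hence, at both estimators,
$$W(\beta):=\sum_i\big[\phi(e_i-x_i'\beta)-\phi(e_i)\big]\le O_p(1).\tag{4}$$

The function $\mu(m)=E\phi(e_1-m)-E\phi(e_1)$ is even, with derivative
$$\dot\mu(m)=-2\int_{m-u}^{m+u}(z-m)f(z)\,dz=2\int_0^uz\big[f(z-m)-f(z+m)\big]dz.$$
The first expression gives $\ddot\mu(0)=2\lambda>0$, and the second is positive for $m>0$. So $\mu(m)/m^2$ is bounded away from zero on bounded sets. Thus, for some $c>0$ and all large $n$, we have $EW(\beta)\ge cn\|\beta\|^2$ on $K$.

On the part of $K$ where $2^j\le\sqrt n\|\beta\|<2^{j+1}$, we have $EW\ge c4^j$, while $E\sup|W-EW|\le C2^j$ by Lemma A.1. Apply Markov's inequality and sum over $j\ge j_0$. With probability $1-O(2^{-j_0})$, we get $W\ge c4^{j_0}/2$ on $K\setminus B_{2^{j_0}}$. Comparison with (4) proves the claim. ∎

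For $t,v\in R^p$ put $a=-t/\sqrt n$, $b=a-v/n$ and $\xi_i=I_i(b)-I_i(a)$. Define
$$S_n(t,v)=\sum_i\big[r_i(b)I_i(b)-r_i(a)I_i(a)\big]x_i,\qquad R_n(t,v)=u\sum_i x_i\big(s_i\xi_i-E[s_i\xi_i]\big).$$
The expectation is computed for fixed $(t,v)$, before any random arguments are substituted.

**Theorem 1.** *Under Assumptions $\mathcal A$, for every $M<\infty$,*
$$\sup_{\|t\|,\|v\|\le M}\|S_n(t,v)-\lambda Q_nv-R_n(t,v)\|=o_p(1).$$

**Proof.** All estimates below are uniform in $\|t\|,\|v\|\le M$. We start from the identity
$$S_n(t,v)=\frac1n\sum_iI_i(a)x_ix_i'v+\sum_ir_i(b)x_i\xi_i.$$
By (3) and the law of large numbers, the first term is $\gamma Q_nv+o_p(1)$. Again by (3), $r_i(b)=us_i+O_p(n^{-1/2})$ uniformly over the $i$ with $\xi_i\ne0$. Since $\lambda=\gamma-2uf(u)$, it remains to show that
$$\sum_i|\xi_i|=o_p(\sqrt n)\tag{5}$$
and
$$u\sum_ix_iE[s_i\xi_i]=-2uf(u)Q_nv+o(1).\tag{6}$$

*Proof of (5).* If $\xi_i\ne0$, then $\big||r_i(a)|-\rho_h(a)\big|\le2UM/n$. By Assertion 1, outside an event of arbitrarily small probability, all the points $\big(t,\sqrt n(\rho_h(a)-u)\big)$ lie in a fixed bounded set. Take a finite $\eta$-net of that set, and let $(t_0,z_0)$ be the net point nearest to the given one. For large $n$, every $i$ with $\xi_i\neq0$ satisfies
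$$\Big|\,|e_i+x_i't_0/\sqrt n|-u-z_0/\sqrt n\,\Big|\le(U+2)\eta/\sqrt n.$$
For a fixed net point these $n$ events are independent. Each has probability at most $C\eta/\sqrt n$, where $C=4(U+2)f(u/2)$. By Chebyshev's inequality, with high probability at most $2C\eta\sqrt n$ of them occur, simultaneously for all net points. As $\eta>0$ is arbitrary, (5) follows.

*Proof of (6).* Fix $i$, and let $\sigma(\beta)$ be the $h$-th smallest of the $|r_j(\beta)|$, $j\ne i$. This function is independent of $e_i$, is $U$-Lipschitz, and lies between $\rho_h$ and $\rho_{h+1}$. Also $I_i(\beta)=I\{|r_i(\beta)|\le\sigma(\beta)\}$.

Outside an event of probability $o(1/n)$ we have $|\sigma(0)-u|\le n^{-1/4}$. Then, for $\beta\in\{a,b\}$ and large $n$, symmetry gives
$$E\big[s_iI_i(\beta)\mid e_j,\ j\ne i\big]=F(\sigma(\beta)+x_i'\beta)-F(\sigma(\beta)-x_i'\beta).$$
Both arguments of $F$ are $u+o(1)$, and both change by $O(1/n)$ from $a$ to $b$. By the mean value theorem the change of $\sigma$ cancels up to $o(1/n)$. Thus $E[s_i\xi_i]=-2f(u)x_i'v/n+o(1/n)$ uniformly in $i$, which gives (6). ∎

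**Theorem 2.** *Under Assumptions $\mathcal A$, $n(\hat\beta-\tilde\beta)=O_p(1)$.*

**Proof.** Fix $M$ and write $B=B_M$. For large $n$, $B\subset K$. By Assertion 2, it suffices to prove the bound on the event that both estimators lie in $B$.

With high probability $\rho_{h+1}\le2u$ on $B$. Then (2) shows that $D$ is Lipschitz on $B$ with constant $C=8uU$, so
$$L(\tilde\beta)-L(\hat\beta)\le D(\hat\beta)-D(\tilde\beta)\le C\|\tilde\beta-\hat\beta\|.\tag{7}$$

*Step 1: $L$ contains a random linear term.* Let $g(z)=(2/u)\cos^2(\pi z/u)$ for $|z|\le u/2$, and $g(z)=0$ otherwise. This is a continuously differentiable density with Fisher information $(2\pi/u)^2$. Moreover $\kappa g\le f$ for $\kappa=uf(u)/2$.

On an enlarged probability space, mark each index $i$ independently with probability $\kappa g(e_i)/f(e_i)$. Let $J$ be the set of marked indices, and let $\mathcal F$ be generated by $J$ and the unmarked disturbances. Given $\mathcal F$, the marked disturbances are independent with density $g$. The matrix $A=\sum_{i\in J}x_ix_i'$ satisfies $A/n\to\kappa Q$ in probability.

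Marked disturbances have $|e_i|\le u/2$. By Assertion 1, with high probability they are all retained at every $\beta\in B$, and then
$$L(\beta)=\sum_{i\in J}e_i^2-Z'\beta+G(\beta)\quad\text{on }B,\qquad Z=2\sum_{i\in J}e_ix_i.\tag{8}$$
Here $G(\beta)$ is $\beta'A\beta$ plus the sum of the $h-|J|$ smallest unmarked squared residuals. In particular, $G$ is $\mathcal F$-measurable. We work on the $\mathcal F$-measurable event that $|J|\le h$ and $A$ is regular, which has high probability.

*Step 2: a second difference bounds the displacement.* Define
$$\Phi(z)=\max_{\beta\in B}\{z'\beta-G(\beta)\},\qquad\Delta(w)=\Phi(Z+w)-2\Phi(Z)+\Phi(Z-w).$$
The function $\Phi$ is $\mathcal F$-measurable, convex and $(M/\sqrt n)$-Lipschitz. Hence $\Delta\ge0$.

By (8), the maximum defining $\Phi(Z)$ is attained at $\hat\beta$. Insert $\tilde\beta$ in the maximum defining $\Phi(Z+w)$, and $\hat\beta$ in that defining $\Phi(Z-w)$. This gives
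$$\Delta(w)\ge w'(\tilde\beta-\hat\beta)-\big[L(\tilde\beta)-L(\hat\beta)\big].$$
Let $w$ range over the $2p$ vectors of length $(C+1)\sqrt p$ along the coordinate axes. For one of them, $w'(\tilde\beta-\hat\beta)\ge(C+1)\|\tilde\beta-\hat\beta\|$. So (7) yields
$$\|\tilde\beta-\hat\beta\|\le\max_w\Delta(w).\tag{9}$$

*Step 3: the second difference is $O_p(1/n)$.* Fix $w$ and put $d(z)=\Phi(z)-\Phi(z-w)$. Then
$$\Delta(w)=d(Z+w)-d(Z),\qquad|d|\le M\|w\|/\sqrt n.$$
Adding $\tau_i=x_i'A^{-1}w/2$ to each marked $e_i$ turns $Z$ into $Z+w$, and $\|\tau\|^2=w'A^{-1}w/4$.

Let $q(y)=\prod_{i\in J}g(y_i)$. Given $\mathcal F$, the scores $\dot g(e_i)/g(e_i)$, $i\in J$, are independent and centred. Therefore
$$\int|q(y-\tau)-q(y)|\,dy\le\int|\tau'\nabla q(y)|\,dy=E\Big[\Big|\sum_{i\in J}\tau_i\frac{\dot g(e_i)}{g(e_i)}\Big|\ \Big|\ \mathcal F\Big]\le\frac{2\pi}{u}\|\tau\|.$$
Consequently
$$E[\Delta(w)\mid\mathcal F]\le\frac{M\|w\|}{\sqrt n}\cdot\frac\pi u\,(w'A^{-1}w)^{1/2}=O_p(1/n).$$
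Since $\Delta(w)\ge0$, the conditional Markov inequality gives $\Delta(w)=O_p(1/n)$. Now apply (9). ∎

Put $\hat t=-\sqrt n(\hat\beta-\beta^0)$, so that $(t,v)=(\hat t,\hat v)$ gives $a=\hat\beta$ and $b=\tilde\beta$. Let $k$ be the first index with $|r_k(\tilde\beta)|=\rho_{h+1}(\tilde\beta)$, and define
$$R_n^*=R_n(\hat t,\hat v)+u\,s_kx_k\,I_\ell(\tilde\beta).\tag{10}$$
The last term is the contribution of the observation that replaces the deleted one.

**Theorem 3.** *Under Assumptions $\mathcal A$, $R_n^*=O_p(1)$ and*
$$\lambda Q_n\,n(\hat\beta-\tilde\beta)+R_n^*=(Y_\ell-x_\ell'\hat\beta)\,x_\ell\,I_\ell(\hat\beta)+o_p(1).\tag{11}$$
*There are random $p\times p$ matrices $\mathbf R_n$ such that $\mathbf R_nQ_n\hat v=R_n^*$ with high probability. For any such matrices satisfying $[\lambda\mathbf I+\mathbf R_n]^{-1}=O_p(1)$,*
$$n(\hat\beta-\tilde\beta)=Q_n^{-1}\big[\lambda\mathbf I+\mathbf R_n\big]^{-1}(Y_\ell-x_\ell'\hat\beta)\,x_\ell\,I_\ell(\hat\beta)+o_p(1).\tag{12}$$

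**Proof.** Let $H$ and $\tilde H\not\ni\ell$ be optimal sets of $h$ indices for the two estimators. With high probability both estimators are interior to $K$. They are then least squares fits to these sets:
$$\sum_{i\in H}r_i(\hat\beta)x_i=0,\qquad\sum_{i\in\tilde H}r_i(\tilde\beta)x_i=0.\tag{13}$$

We first exclude ties. By Assertion 1, with high probability both sets contain $\{i\ne\ell:|e_i|\le u/2\}$, so their Gram matrices are at least $cn\mathbf I$ for a fixed $c>0$. The least squares fit to any fixed set with such a Gram matrix is linear in the disturbances, with coefficients uniformly $O(1/n)$. At that fit, for $i\ne j$, the linear form $r_i\pm r_j$ has coefficient $1+O(1/n)$ at $e_i$. It is therefore almost surely nonzero for large $n$. There are finitely many sets, so with high probability the absolute residuals at each estimator are distinct.

It follows that $\{i:I_i(\hat\beta)=1\}=H$. Similarly, $\{i:I_i(\tilde\beta)=1\}$ is $\tilde H$ if $I_\ell(\tilde\beta)=0$, and is $\tilde H$ with $k$ replaced by $\ell$ otherwise. By (13),
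$$S_n(\hat t,\hat v)=\big[r_\ell(\tilde\beta)x_\ell-r_k(\tilde\beta)x_k\big]I_\ell(\tilde\beta).\tag{14}$$
By Assertions 1 and 2, $I_\ell(\tilde\beta)=I_\ell(\hat\beta)$ with high probability, $r_\ell(\tilde\beta)=r_\ell(\hat\beta)+o_p(1)$, and $r_k(\tilde\beta)=us_k+o_p(1)$.

Assertion 2 and Theorem 2 give $(\hat t,\hat v)=O_p(1)$, so Theorem 1 applies to the left side of (14). This proves (11). All other terms in (11) are $O_p(1)$, and hence so is $R_n^*$.

For $\hat v\ne0$ we may take $\mathbf R_n=R_n^*\hat v'/(\hat v'Q_n\hat v)$. For $\hat v=0$ we take $\mathbf R_n=0$, and must check that $R_n^*=0$. In this case $R_n(\hat t,\hat v)$ and $S_n(\hat t,\hat v)$ vanish. If $x_kI_\ell(\tilde\beta)\ne0$, then (14) gives $r_kx_k=r_\ell x_\ell$ at the fit to $H$, with $\ell\in H$ and $k\notin H$. For fixed $H$ and $k$ this has probability zero, because only the left side depends on $e_k$.

Finally, (11) reads $[\lambda\mathbf I+\mathbf R_n]Q_n\hat v=\psi_\ell+o_p(1)$, which gives (12). ∎

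**Remark 2.** Our formulas differ from the printed statements of [8] in four respects.

1. We centre $s_i\xi_i$ by $E[s_i\xi_i]$, as displays (24) and (31) of [8] do. The statement of Theorem 1 there has $s_iE\xi_i$.
2. The signs of $\hat t$ and of $S_n$ in Theorem 1 are made consistent with the parametrization $\beta^0-t/\sqrt n-v/n$.
3. The last term of (10) is included. It arises because $h$ is unchanged by the deletion.
4. The bracket in (12) contains the matrix $\mathbf R_n$ in place of the vector $R_n^*$.

Example A.2 shows that, without the fourth change, (1) fails both as printed and after the first three changes.

## Conclusions

The closest earlier work is [8], which continues Víšek's sensitivity analysis of $M$-estimators [7]. The problem, the processes $S_n$ and $R_n$, and the plan of substituting the estimators into an expansion of the normal equations come from there.

The present proof dispenses with two large parts of that route. First, [8] embeds the crossing sums in a Wiener process and uses a tightness argument to bound $R_n(t,v)$ uniformly. We neither use nor assert such a bound. The crude count (5) suffices, and $R_n^*=O_p(1)$ comes out of the representation itself. Second, the order statistic estimates and the $\sqrt n$-consistency taken from the three papers [9] are replaced by Assertions 1 and 2. The division into shells in Assertion 2 is the standard peeling argument for $M$-estimators. Zuo [10] gives another empirical process treatment of LTS asymptotics, for random carriers.

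Theorem 2 also fills a gap. In display (36) of [8], the subsets selected by the two estimators are replaced without justification by those selected at $\beta^0$. Our proof does not compare these subsets.

The principle behind Theorem 2 is that a random linear term stabilizes a nonconvex minimizer against Lipschitz changes of the objective. We take it from Agarwal, Gonen and Hazan [2] and Suggala and Netrapalli [6]. Arguments through the convex optimal value appear in [1] and in the treatment of the perturbed leader in [3]. In those works an algorithm adds the linear term. Here the observations well inside the trimming boundary supply it, and the classical device of splitting a smooth component off a density isolates it.

## Appendix

**Lemma A.1.** *Let the $e_i$ be independent, let $\|x_i\|\le U$, and let $\phi$ be $\Lambda$-Lipschitz. Then $W(\beta)=\sum_i[\phi(e_i-x_i'\beta)-\phi(e_i)]$ satisfies*
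$$E\sup_{\|\beta\|\le\delta}|W(\beta)-EW(\beta)|\le4\Lambda U\delta\sqrt n.$$

**Proof.** Let $\varepsilon_i$ be independent symmetric signs, independent of everything else. We use two standard inequalities ([4], Lemma 6.3 and Theorem 4.12). For independent bounded continuous processes $X_i$ on a compact set,
$$E\sup\Big|\sum_i(X_i-EX_i)\Big|\le2E\sup\Big|\sum_i\varepsilon_iX_i\Big|.$$
For a bounded set $T\subset R^n$ and $\Lambda$-Lipschitz functions $\phi_i$ with $\phi_i(0)=0$,
$$E\sup_{m\in T}\Big|\sum_i\varepsilon_i\phi_i(m_i)\Big|\le2\Lambda E\sup_{m\in T}\Big|\sum_i\varepsilon_im_i\Big|.$$
Apply the first inequality, and then the second conditionally on the $e_i$, with $\phi_i(m)=\phi(e_i-m)-\phi(e_i)$. The resulting bound is $4\Lambda\delta E\|\sum_i\varepsilon_ix_i\|\le4\Lambda U\delta\sqrt n$. ∎

**Example A.2** (not used in the proofs above). Take $p=1$, $x_i=1$, $\alpha\in(0,\frac12]$ and centred normal disturbances, so that the assumptions of [8] hold. The numbers $\gamma$ and $\lambda$ do not depend on the variance. Choose the variance so that $u$ lies outside the countable field $\mathbb Q(\gamma,\lambda)$. Let
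$$R=uN_1+\theta\hat v+o_p(1),$$
where $N_1$ is any integer-valued random variable and $\theta\in\{0,\gamma-\lambda\}$ is fixed.

The printed $R_n^*$ of [8] has this form with $\theta=0$, because $E\xi_i=0$ by exchangeability. By (6), the variables $R_n(\pm\hat t,\hat v)$ and (10) have this form with $\theta=\gamma-\lambda$. We claim that
$$(\lambda+R)^{-1}=O_p(1),\qquad\text{but}\qquad\hat v-(\lambda+R)^{-1}\psi_\ell\ \text{ is not }o_p(1).$$

Put $\zeta=e_\ell I\{|e_\ell|\le u\}$ and $V_j=(\zeta-uj)/\gamma$. Then $\psi_\ell=\zeta+o_p(1)$. By (11) and (6), $\hat v=V_N+o_p(1)$ for an integer-valued $N$, and $N=O_p(1)$ by Theorem 2. For each integer $j$, almost surely:

- (a) $\lambda+\theta V_j\notin u\mathbb Z$;
- (b) if $\zeta\ne0$, then $V_j\ne0$ and $\lambda+\theta V_j-\zeta/V_j\notin u\mathbb Z$.

Indeed, on $\{\zeta\ne0\}$ the variable $\zeta$ has a density, and each expression is either a nonconstant rational function of $\zeta$ or one of the constants $\lambda$ and $\lambda-\gamma$. On $\{\zeta=0\}$ the expression in (a) equals $\lambda-\theta uj/\gamma$. By the choice of $u$, none of these constants is in $u\mathbb Z$.

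The law of $\zeta$ does not depend on $n$, and $N=O_p(1)$. So, for $j=N$, the distances from $u\mathbb Z$ in (a) and (b), and $|V_N|$ in (b), are bounded away from zero in probability. Hence (a) gives $(\lambda+R)^{-1}=O_p(1)$.

Suppose that $\hat v=(\lambda+R)^{-1}\psi_\ell+o_p(1)$. Then $\lambda+R=\zeta/V_N+o_p(1)$ on $\{\zeta\ne0\}$, an event of probability $\gamma$. On that event $\lambda+\theta V_N-\zeta/V_N=-uN_1+o_p(1)$, which contradicts (b). This proves the claim.
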